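# A NEARLY INSTANCE OPTIMAL CERTIFIED REDUCED BASIS METHOD FOR PARAMETRIZED PARABOLIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many truth solves are needed to certify the solution of a parametrized parabolic optimal control problem for all parameter values. The problem is linear-quadratic, coercive, time-invariant and affinely parametrized, has finitely many inputs with convex constraints, and is discretized by the backward Euler method with step $\tau$. The quantities to be certified are the optimal control and its multiplier. We construct a greedy reduced basis method that is nearly optimal on each individual problem. If any deterministic black-box method, linear or nonlinear, certifies accuracy $\varepsilon$ with $n$ stationary solves or operator applications, then the greedy method certifies accuracy $O(\ell^9\varepsilon)$ with $O(n\ell^5)$ of them, where $\ell=1+\log(1/(\tau\varepsilon))$. The competing method must be rigorous for a class of abstract, possibly nonsymmetric problems with relaxed coercivity and continuity constants. The algorithm is driven by a new a posteriori error bound. Up to the tolerance, no such method can improve this bound by more than a factor $O(\ell^9)$ from the same data.

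## INTRODUCTION

A certified surrogate for a parametrized optimal control problem is paid for offline, by solves with the high-dimensional truth model. One would like to know how sharp an error bound can be extracted from these solves, and how few of them suffice.

Both questions arise in the work of Kärcher and Grepl [12] on parabolic problems with control constraints. Their control error bound is rigorous and inexpensive, but its effectivity grows with the size of the basis and exceeds $10^4$ in their constrained example. They also offer two offline strategies. Sampling optimal trajectories gives a small basis at a high offline cost, while sampling impulse responses is cheaper and gives a larger basis. This leaves open what the best bound and the best strategy are, and whether a different kind of surrogate could be certified at much lower cost.

We answer these questions, up to logarithmic factors, for methods that use the truth operator as a black box. Theorem 2.7 gives an error bound that is nearly the smallest one the offline data permit. Theorem 2.9, our main result, shows that a greedy algorithm based on this bound is nearly *instance optimal*. On every problem it competes with the best certified method for that problem, even one that guesses the ideal solves in advance. The competitor may process its data in any way, for example by local bases or neural networks.

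The comparison has three main restrictions. The competitor is deterministic and cannot inspect matrix entries or use sparsity. It must be rigorous on a class of abstract problems that includes nonsymmetric ones and has weaker constants than the given problem. If constraints are present, it must certify the multiplier as well as the control. The method of [12] meets these requirements.

Error estimates for reduced parabolic control problems were developed in [19, 4, 12, 7]. Convergence results for greedy algorithms [3, 6] and for the POD/Greedy algorithm [11, 14] measure the approximation of solutions against widths or entropy numbers. They do not bound the cost of other ways of certifying a control. Nonlinear surrogates for control problems with slowly decaying widths are studied in [13], where certification uses truth solves for each new parameter. Lower bounds by indistinguishable problems are classical [15, 17]; sharp worst-case results for one linear system are given in [5]. The notion of instance optimality comes from [8], and an instance-dependent theory of certified Lipschitz optimization is given in [2]. We know of no earlier result of this type for reduced basis methods.

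We also borrow three tools. The contour quadrature is of the kind used in [16], the correlation operators are related to cross Gramians [9], and the determinant argument adapts ideas from [6] and [1].

Section 1 introduces the problem, the competing methods and the reduced model. Section 2 contains the error bound, the lower bound and the greedy algorithm. Consequences are drawn in Section 3, and Section 4 concludes. Two technical proofs are deferred to Appendix A.

## 1. Optimal Control Problem

### 1.1. Preliminaries

Let $Y$ be a real Hilbert space and $\mathcal D$ an arbitrary parameter set. A *model* $\mathfrak M$ consists of bounded operators $M,D,A^1,\dots,A^{Q_a}$ on $Y$ and vectors $b_1,\dots,b_m,f_1,\dots,f_{Q_{yd}}\in Y$. We set
$$A(\mu)=\sum_q\Theta_a^q(\mu)A^q,\qquad Bw=\sum_iw_ib_i,\qquad y_d^k(\mu)=\sum_q\Theta_{yd}^q(t^k;\mu)f_q .$$
The coefficient functions are fixed and known, and $\Theta_a^1\equiv1$. In [12], $M$, $D$ and $A^q$ represent the mass form, the observation form and the forms $a^q$ in the inner product of $Y$.

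There are $K$ time steps of length $\tau\le1$. For sequences we use the pairing $\langle g,h\rangle=\tau\sum_{k=1}^K(g^k,h^k)$ and its norm. Pairings and transposes are extended *bilinearly* to complex vectors, while norms are Hermitian. Let $(\partial g)^k=(g^k-g^{k-1})/\tau$ with $g^0=0$. Then
$$\operatorname{Re}\langle\partial g,\bar g\rangle\ge\tfrac12\|g^K\|^2,\qquad\|\partial\|\le2/\tau.\tag{1.1}$$
Given $\sigma_1,\sigma_2\ge0$, let $\Sigma$ multiply $g^k$ by $\sigma_1$ for $k<K$ and by $\sigma_1+\sigma_2/\tau$ for $k=K$. Put $W=\Sigma D$.

A model is *$\gamma$-bounded* if $M$ and $D$ are symmetric and, for all $\mu$ and $w$,
$$0\le D\le M\le I,\qquad(A(\mu)w,w)\ge\gamma^{-1}\|w\|^2,\qquad\|A(\mu)\|,\ \|B\|,\ \|W^{1/2}y_d(\mu)\|\le\gamma .$$
If a subspace $Z$ contains all $b_i$ and $f_q$, we write $\mathfrak M|Z$ for the Galerkin restriction to $Z$. It inherits these bounds.

We fix $\gamma\ge1$ and a tolerance $0<\varepsilon\le1/2$, and define
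$$\gamma_1=5\gamma^3,\quad\theta=\frac1{8\gamma_1^2},\quad\gamma_*=\frac{16}\theta,\quad\ell=1+\log\frac1{\tau\varepsilon},\quad\delta=(\tau\varepsilon)^3 .$$
All models below are $\gamma_*$-bounded.

### 1.2. General Problem Statement

Let $\mathcal U=(\mathbb R^m)^K$, let $\mathcal U_{\rm ad}\subset\mathcal U$ be nonempty, closed and convex, and let $u_d\in\mathcal U$ and $\lambda>0$. Put $L=\partial M+A(\mu)$ and $y(u)=L^{-1}Bu$. We consider
$$\min_{u\in\mathcal U_{\rm ad}}\ F(u)+\frac\lambda2\|u-u_d\|^2,\qquad F(u)=\frac12\langle W(y(u)-y_d),y(u)-y_d\rangle.\tag{P}$$
For box constraints this is the truth problem of [12]. We usually suppress $\mu$. The adjoint state is $p(u)=L^{-T}W(y_d-y(u))$, and $\nabla F(u)=-B^Tp(u)$. The solution $u^*$ is characterized by
$$\langle\xi^*,u-u^*\rangle\ge0\quad\forall u\in\mathcal U_{\rm ad},\qquad\xi^*=\lambda(u^*-u_d)+\nabla F(u^*).$$
We call $\xi^*$ the multiplier. It vanishes if there are no constraints.

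Constants hidden in $\lesssim$ depend only on $\gamma,m,Q_{yd},\lambda,\sigma_1,\sigma_2$ and on upper bounds for $\|u_d\|$ and $\operatorname{dist}(0,\mathcal U_{\rm ad})$. They are independent of the truth dimension, of $K,\tau,\varepsilon,Q_a$, and of $\mathcal D$. Note that $\ell^3\delta\tau^{-2}\lesssim\varepsilon$.

Testing the state equation with its solution and using (1.1) gives $\|L^{-1}\|+\|W^{1/2}L^{-1}\|\lesssim1$. Consequently
$$\|y(u)\|\lesssim\|u\|,\qquad\|p(u)\|\lesssim1+\|u\|,\qquad\|\nabla^2F\|\lesssim1,\qquad\|u^*\|\lesssim1.\tag{1.2}$$
Primes mark the quantities of a second model $\mathfrak M'$. We write
$$\operatorname{err}(\mathfrak M,\mathfrak M')=\|u^*-u'^*\|+\|\xi^*-\xi'^*\|.$$
The next lemma is a two-sided version of the perturbation argument used in [19, 12].

**Lemma 1.1.** *With $g=\nabla F'(u^*)-\nabla F(u^*)$ we have $\|g\|\lesssim\operatorname{err}(\mathfrak M,\mathfrak M')\lesssim\|g\|$.*

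*Proof.* We have $\xi'^*-\xi^*=(\lambda+\nabla^2F')(u'^*-u^*)+g$. The two variational inequalities give $\langle\xi'^*-\xi^*,u'^*-u^*\rangle\le0$, so $\lambda\|u'^*-u^*\|\le\|g\|$. Both estimates now follow from the identity and (1.2). $\square$

### 1.3. Certified Methods

A black-box method should not know the dimension of the truth space. We therefore place all truth models in one infinite-dimensional separable Hilbert space $Y$. Let $\mathcal C(\gamma)$ be the class of $\gamma$-bounded models on $Y$ with the following property: some finite-dimensional subspace $Y_0$ contains the $b_i$ and $f_q$ and reduces all the operators, and on $Y_0^\perp$ we have $M=D=0$, $A^1=I$ and $A^q=0$ for $q>1$. A finite element model is padded in this way without changing (P).

A method is given the coefficient functions, the control and cost data, and the vectors $b_i,f_q$. It performs finitely many operations in exact arithmetic. Linear algebra, applications of $M$ and $D$, and solves with $sM+I$ are *free operations*. The following count as one *query* each:

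1. for a chosen $w\in Y$, obtain all the vectors $A^qw$ and $(A^q)^Tw$;
2. for chosen $\mu$, $s\in\mathbb C$ and $f$, obtain a solution $w$ of a solvable equation $(sM+A(\mu))w=f$, or of its transpose.

If a solution is not unique, any solution may be returned. One truth time step is one query. The *explored space* $V_*$ is spanned by the real and imaginary parts of the vectors $w$ in all queries. After $n$ queries, $\dim V_*\le2n$.

**Definition 1.2.** A *certified method* is a deterministic procedure of this kind that returns functions $\tilde u,\tilde\xi,\tilde\Delta$ on $\mathcal D$ such that, for every model in $\mathcal C(\gamma_*)$,
$$\|u^*(\mu)-\tilde u(\mu)\|+\|\xi^*(\mu)-\tilde\xi(\mu)\|\le\tilde\Delta(\mu)\qquad\forall\mu\in\mathcal D .$$

Nothing is assumed about the form of these functions or the cost of evaluating them. The adjoint bound of [12, Lemma 2.4], used with the coercivity bound $1/\gamma_*$, controls the gradient error. By Lemma 1.1 it yields a certified method.

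### 1.4. Pole Expansion

Let $\omega_s=1+|s|$ and $S_\vartheta=\{s\in\mathbb C:\operatorname{Re}s>-\vartheta(1+|\operatorname{Im}s|)\}$, and let $\Gamma_\vartheta$ be the boundary of $S_\vartheta$. The matrix $\partial-1/\tau$ is nilpotent. For an operator-valued function $G$ that is holomorphic near $1/\tau$, the Taylor series therefore defines an operator $G(\partial)$ on sequences, and this calculus respects products. In particular $L^{-1}=R(\partial)$, where $R(s)=(sM+A(\mu))^{-1}$. The following two lemmas are proved in Appendix A.

**Lemma 1.3.** *For a $\gamma_1$-bounded model, $R$ is holomorphic on $S_{2\theta}$, and there $\|R(s)\|+\omega_s^{1/2}\|D^{1/2}R(s)\|\lesssim1$.*

We call $s$ a *pole* if $\operatorname{Re}s\le-\theta\omega_s/8$. The points of $\Gamma_\theta$ and $\Gamma_{\theta/4}$ are poles, and so is $-1$. For a pole $s$ we define the filters
$$\varphi_s=\omega_s(\partial-s)^{-1},\qquad\psi_s=\omega_s^{-1/2}\varphi_s .$$
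For $h=\varphi_sg$, (1.1) gives $\frac12\|h^K\|^2+|\operatorname{Re}s|\,\|h\|^2\le\omega_s\|g\|\|h\|$. Hence
$$\|\varphi_s\|\le8/\theta,\qquad\|\Sigma^{1/2}\psi_s\|\lesssim1.\tag{1.3}$$

**Lemma 1.4.** *Let $\vartheta\in\{\theta,\theta/4\}$. There are a set $\mathcal S_\vartheta\subset\Gamma_\vartheta$ with $|\mathcal S_\vartheta|\lesssim\ell^2$ and weights $c_s$ with $\sum_s|c_s|\lesssim\ell$ such that*
$$\Big\|G(\partial)-\sum_{s\in\mathcal S_\vartheta}c_sG(s)\varphi_s\Big\|\lesssim\delta\sup_{S_{2\vartheta}}\|G\|$$
*for every bounded holomorphic operator-valued $G$ on $S_{2\vartheta}$. Moreover, $\|G(\partial)\|\le\sup_{S_{2\vartheta}}\|G\|$.*

### 1.5. Reduced Basis Approximation

Let $\mathfrak M\in\mathcal C(\gamma)$ be the truth model. Let $V\subset Y$ be finite-dimensional, and let $\Pi$ be the orthogonal projection onto $V^\perp$. After querying a basis of $V$ we know all of $A(\mu)$ except the block $\Pi A(\mu)\Pi$. We replace this block by a multiple of the identity:
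$$\hat A(\mu)=A(\mu)-\Pi A(\mu)\Pi+\beta\Pi,\qquad\beta=3\gamma^3 .$$
For $w=v+z$ with $v\in V$ and $z\perp V$,
$$(\hat Aw,w)\ge\gamma^{-1}\|v\|^2-2\gamma\|v\|\|z\|+3\gamma^3\|z\|^2\ge(2\gamma)^{-1}\|w\|^2 .$$
Also $\|\hat A\|\le2\gamma+\beta$. The resulting model $\hat{\mathfrak M}$ is therefore $\gamma_1$-bounded.

For a subspace $X$, let $\mathcal RX$ be spanned by the real and imaginary parts of $R(s)w$, where $s\in\mathcal S_\theta$ and $w\in X$. Define $\mathcal R^T$ and $\mathcal R_0$ in the same way from $R(s)^T$ and $R_0(s)=(sM+\beta I)^{-1}$. Put
$$X_b=\operatorname{span}\{b_i,f_q\},\qquad X=X_b+V+\sum_q\big(A^qV+(A^q)^TV\big),$$
$$Z_\mu=X_b+\mathcal RX_b+\mathcal R^TD(X_b+\mathcal RX_b),\qquad Y_N=X+\mathcal R_0X+\mathcal R_0D(X+\mathcal R_0X).$$

The *local model* $\mathfrak M|Z_\mu$ belongs to one parameter value and is built with $O(\ell^4)$ queries. The reduced basis space $Y_N$ does not depend on $\mu$, and its dimension satisfies
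$$N\lesssim(1+Q_a\dim V)\,\ell^4.\tag{1.4}$$
Our *surrogate* is $\mathfrak M_V=\hat{\mathfrak M}|Y_N$. We shall also certify $\mathfrak M|Y_N$, which is the reduced basis problem of [12] on the space $Y_N$.

**Lemma 1.5.** *The state and adjoint of $\mathfrak M|Z_\mu$ differ from those of $\mathfrak M$, at the parameter $\mu$, by $O(\delta\tau^{-2}(1+\|u\|))$. The same holds for $\mathfrak M_V$ and $\hat{\mathfrak M}$ at every parameter.*

*Proof.* We omit the factor $1+\|u\|$. By Lemma 1.4, $y=R(\partial)Bu$ is within $O(\delta)$ of a sequence in $\mathcal RX_b$. Since $\|W\|\lesssim1/\tau$, the transposed expansion shows that $p=R(\partial)^TW(y_d-y)$ is within $O(\delta/\tau)$ of a sequence in $Z_\mu$.

For $\hat{\mathfrak M}$ we write
$$\hat y=R_0(\partial)\big(Bu-(\hat A-\beta)\hat y\big),\qquad\hat p=R_0(\partial)^T\big(W(y_d-\hat y)-(\hat A-\beta)^T\hat p\big).$$
Both $\hat A-\beta$ and its transpose have range in $X$. Hence $\hat y$ is within $O(\delta)$ of a sequence in $\mathcal R_0X$, and $\hat p$ is within $O(\delta/\tau)$ of a sequence in $Y_N$.

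In both cases the space-time operator is uniformly coercive and has norm $O(1/\tau)$. Céa's lemma gives the state error $O(\delta/\tau)$. For the adjoint, Céa's lemma and the error in the right-hand side each contribute $O(\delta/\tau^2)$. $\square$

## 2. A Posteriori Error Estimation

### 2.1. Correlation Operators

The unexplored part of the model acts on the state through time-invariant filters. Its effect on the control is therefore governed by temporal correlations of trajectories. For sequences $g,h$ let
$$[g,h]=\tau\sum_{k=1}^Kg^k(h^k)^T,$$
a finite-rank operator on the complexification of $Y$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. For any spatial operator $T$,
$$\|[g,h]\|_1\le\|g\|\|h\|,\qquad|\langle\Pi g,T\Pi h\rangle|\le\|T\|\,\|\Pi[g,h]\Pi\|_1.\tag{2.1}$$

**Definition 2.1.** For poles $s,r$, the *correlation operators* of a model are
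$$C_s(u)=[p(u),\varphi_sy(u)],\qquad C_{s,r}(u)=[\Sigma\psi_sy(u),\psi_ry(u)].$$
An index $\iota$ stands for $s$ or $(s,r)$. Each $C_\iota$ is quadratic in $u$, and $dC_\iota(u)v$ denotes its derivative in the direction $v\in\mathcal U$. We set
$$\kappa_\vartheta(\mathfrak M;u)=\max_{\iota\in\mathcal S_\vartheta\cup\mathcal S_\vartheta^2}\ \max_{\|v\|\le1}\ \|\Pi\,(dC_\iota(u)v)\,\Pi\|_2 .$$

From now on $\|u\|\lesssim1$ and $\|v\|\le1$. By (1.2), (1.3) and (2.1), $dC_\iota(u)v$ is uniformly bounded and uniformly Lipschitz in $u$ in the trace norm. It changes by $O(\delta\tau^{-2})$ under the approximations of Lemma 1.5. The models in the next three lemmas are $\gamma_1$-bounded.

**Lemma 2.2.** *For $C=dC_\iota(u)v$ and any orthogonal projection $\Pi$,*
$$\|\Pi C\Pi\|_1\lesssim\ell\,(\|\Pi C\Pi\|_2+\delta),\qquad\|\Pi C\Pi\|_2\lesssim\ell\,(\|\Pi C\Pi\|+\delta).$$

*Proof.* The operator $C$ is a sum of two brackets whose second arguments are filtered states. By Lemma 1.4 these states lie within $O(\delta)$ of sequences in a space of dimension $O(\ell^2)$. Thus $C$ is an operator of rank $O(\ell^2)$ plus one of trace norm $O(\delta)$. Both claims follow by comparing norms of the low-rank part. $\square$

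**Lemma 2.3.** *Let $\vartheta\in\{\theta,\theta/4\}$. Let $T,H_1,H_2$ be holomorphic operator-valued functions on $S_{2\vartheta}$ with $\|T(z)\|\lesssim1$ and $\|H_i(z)\|\lesssim\omega_z^{-1/2}$. Then*
$$q(u)=\langle\Pi p(u),T(\partial)\Pi y(u)\rangle+\langle\Sigma H_1(\partial)\Pi y(u),H_2(\partial)\Pi y(u)\rangle\tag{2.2}$$
*satisfies $|dq(u)v|\lesssim\ell^3\kappa_\vartheta(\mathfrak M;u)+\varepsilon$.*

*Proof.* We expand the three functions by Lemma 1.4. Up to a remainder with derivative $O(\delta/\tau)$, $q$ equals
$$\sum_sc_s\langle\Pi p,T(s)\Pi\varphi_sy\rangle+\sum_{s,r}c_sc_r\langle\Pi\Sigma\psi_sy,T_{s,r}\Pi\psi_ry\rangle .$$
Here $T_{s,r}=(\omega_s\omega_r)^{1/2}H_1(s)^TH_2(r)$ is uniformly bounded, and the weights have absolute sum $O(\ell^2)$. Differentiate, and apply (2.1) and Lemma 2.2. $\square$

**Lemma 2.4.** *Let $\mathfrak M$ and $\mathfrak M'$ differ only in that $A'(\mu)=A(\mu)+E$, where $E=\Pi E\Pi$. Then*
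$$\|\nabla F'(u)-\nabla F(u)\|\lesssim\ell^3\kappa_\vartheta(\mathfrak M;u)+\varepsilon,\qquad\vartheta\in\{\theta,\theta/4\},\tag{2.3}$$
$$\kappa_\theta(\mathfrak M';u)\lesssim\ell^4\kappa_{\theta/4}(\mathfrak M;u)+\ell\varepsilon.\tag{2.4}$$

*Proof.* Put $G(z)=-R'(z)E$. Then $e=y'-y=G(\partial)\Pi y$. We have $L^Tp=W(y_d-y)$ and $LR'(\partial)=I-ER'(\partial)$, and so
$$F'(u)-F(u)=-\langle p,Le\rangle+\tfrac12\langle We,e\rangle=\langle\Pi p,(E-ER'(\partial)E)\Pi y\rangle+\tfrac12\langle We,e\rangle .$$
By Lemma 1.3 this has the form (2.2) with $H_1=2H_2=D^{1/2}G$. This proves (2.3).

For (2.4), let $x,\tilde x$ be complex unit vectors orthogonal to $V$, and let $s,r\in\mathcal S_\theta$. For $z\in S_{\theta/2}$ we have $|z-s|\gtrsim\omega_s+\omega_z$. Hence $\Phi(z)=\omega_s(z-s)^{-1}\tilde xx^T$ is bounded on $S_{\theta/2}$, and $\Phi=\Pi\Phi\Pi$. Since $L'^Tp'=L^Tp-We$,
$$\tilde x^TC'_s(u)x=\langle p',\Phi(\partial)y'\rangle=\langle\Pi p,(I-ER'(\partial))\Phi(\partial)y'\rangle-\langle We,R'(\partial)\Phi(\partial)y'\rangle .$$
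Moreover $\Phi(\partial)y'=\Phi(\partial)(I+G(\partial))\Pi y$. Thus we obtain (2.2) with
$$T=(I-ER')\Phi(I+G),\qquad H_1=D^{1/2}G,\qquad H_2=-D^{1/2}R'\Phi(I+G).$$

Likewise $\tilde x^TC'_{s,r}(u)x$ has the form (2.2) with $T=0$ and
$$H_1(z)=\frac{\omega_s^{1/2}}{z-s}\,\tilde x^T(I+G(z)),\qquad H_2(z)=\frac{\omega_r^{1/2}}{z-r}\,x^T(I+G(z)).$$
In both cases Lemma 2.3 applies with $\vartheta=\theta/4$. Taking the supremum over $x,\tilde x$ gives $\|\Pi(dC_\iota'(u)v)\Pi\|\lesssim\ell^3\kappa_{\theta/4}(\mathfrak M;u)+\varepsilon$. Now use Lemma 2.2. $\square$

### 2.2. Error Bound for the Optimal Control

Let $u_V$ be the optimal control of the surrogate. With a sufficiently large constant $c_0\lesssim1$, we define
$$\Delta_V(\mu)=c_0\big(\ell^3\kappa_\theta(\mathfrak M_V;u_V)+\varepsilon\big).\tag{2.5}$$

**Proposition 2.5.** *For every $\mathfrak M\in\mathcal C(\gamma)$, every finite-dimensional $V$ and every $\mu\in\mathcal D$,*
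$$\max\{\operatorname{err}(\mathfrak M,\mathfrak M_V),\ \operatorname{err}(\mathfrak M,\mathfrak M|Y_N)\}\le\Delta_V(\mu)\lesssim\ell^7\kappa_{\theta/4}(\mathfrak M;u^*)+\ell^4\varepsilon .$$

*Proof.* Lemma 2.4 applies to $\mathfrak M$ and $\hat{\mathfrak M}$ in either order. By Lemmas 1.1 and 1.5 and by (2.3),
$$\operatorname{err}(\mathfrak M,\mathfrak M_V)\lesssim\|\nabla F(u_V)-\nabla\hat F(u_V)\|+\varepsilon\lesssim\ell^3\kappa_\theta(\hat{\mathfrak M};u_V)+\varepsilon\lesssim\ell^3\kappa_\theta(\mathfrak M_V;u_V)+\varepsilon .$$
Lemma 2.4 also applies on the Hilbert space $Y_N\supset V$, to $\mathfrak M_V$ and $\mathfrak M|Y_N$. It gives the same bound for $\operatorname{err}(\mathfrak M_V,\mathfrak M|Y_N)$. This proves the first inequality.

Write $\kappa^*=\kappa_{\theta/4}(\mathfrak M;u^*)$. Applying the same lemmas at $u^*$ gives $\|u_V-u^*\|\lesssim\ell^3\kappa^*+\varepsilon$. By Lipschitz continuity and (2.4),
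$$\kappa_\theta(\mathfrak M_V;u_V)\lesssim\kappa_\theta(\hat{\mathfrak M};u^*)+\|u_V-u^*\|+\varepsilon\lesssim\ell^4\kappa^*+\ell\varepsilon .$$
Inserting this in (2.5) gives the second inequality. $\square$

### 2.3. Lower Bound for Certified Methods

We now show that every certified method must resolve the correlation operators. If it does not, we can attach at most four degrees of freedom to the model that the method never sees but that change the solution.

**Proposition 2.6.** *Apply a certified method to $\mathfrak M\in\mathcal C(\gamma)$. Let $\tilde\Delta$ be its error bound, and let $\Pi_*$ project onto the orthogonal complement of its explored space. For all $\mu$, all indices $\iota$ formed from poles, and all $\|v\|\le1$,*
$$\|\Pi_*(dC_\iota(u^*)v)\Pi_*\|\lesssim\ell\,(\tilde\Delta(\mu)+\varepsilon).$$

*Proof.* Fix $\mu,\iota,v$ and complex unit vectors $x,\tilde x$ orthogonal to $V_*$. It suffices to bound $\operatorname{Re}\tilde x^T(dC_\iota(u^*)v)x$.

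*Step 1: indistinguishable models.* Choose a four-dimensional subspace $H\subset Y_0^\perp$ orthogonal to the real and imaginary parts of $x$, of $\tilde x$, and of the finitely many vectors that occurred in the run. Identify $H$ with $\mathbb C^2$, and put $\eta=\theta/16=1/\gamma_*$. We shall modify $M$, $D$ and $A^1$ on $H$, and add to $A^1$ blocks of norm at most $\eta$ that couple $H$ with the real and imaginary parts of $x$ and $\tilde x$.

A coordinate of $H$ assigned to a pole $s$ receives the mass $1/\omega_s$ and the stiffness operator "multiplication by $-s/\omega_s$". This operator has norm at most $1$ and coercivity constant at least $2\eta$. Since also $\gamma^{-1}\ge2\eta$, the modified $A(\mu)$ has coercivity constant at least $\eta$ and norm at most $\gamma+\eta$, for every parameter. Provided the new observation form is dominated by the new mass form, the modified model $\mathfrak M'$ lies in $\mathcal C(\gamma_*)$.

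The operators $A^q$ and their transposes are unchanged on $V_*$, and $M,D$ are unchanged on $H^\perp$. Every answer received by the method is thus also valid for $\mathfrak M'$, and the same output must be correct for both models. Hence $\operatorname{err}(\mathfrak M,\mathfrak M')\le2\tilde\Delta(\mu)$. By Lemma 1.1,
$$|dF'(u^*)v-dF(u^*)v|\lesssim\tilde\Delta(\mu).\tag{2.6}$$

*Step 2: the case $\iota=s$.* We use one unobserved coordinate $h$. For $t\in[-1,1]$, consider the model with state equations
$$Ly+t\eta\operatorname{Re}(\tilde xh)=Bu,\qquad\omega_s^{-1}(\partial-s)h=\eta\,x^Ty .$$
Eliminating $h$ gives $(L+t\eta^2\Psi)y=Bu$, where $\Psi y=\operatorname{Re}(\tilde x\,\varphi_sx^Ty)$. By (1.3), $\|\eta^2\Psi L^{-1}\|\le\eta\gamma/2\le1/4$.

Extend the real operator $\Psi$ complex linearly. The state $L^{-1}(I+t\eta^2\Psi L^{-1})^{-1}Bu$ is then holomorphic for $|t|<4$. Let $F_t$ be the corresponding tracking functional. The function
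$$f(t)=dF_t(u^*)v-dF(u^*)v$$
is holomorphic and uniformly bounded for $|t|\le2$. By (2.6), $|f|\lesssim\tilde\Delta(\mu)$ on $[-1,1]$.

The Taylor polynomial of $f$ of degree $j$ differs from $f$ by $O(2^{-j})$ on $[-1,1]$. Bernstein's inequality states that $|P'(0)|\le j\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $j$. Taking $j=\lceil\log_2(1/\varepsilon)\rceil$, we obtain $|f'(0)|\lesssim\ell(\tilde\Delta(\mu)+\varepsilon)$. On the other hand,
$$\frac{d}{dt}F_t(u)\Big|_{t=0}=\eta^2\langle p(u),\Psi y(u)\rangle=\eta^2\operatorname{Re}\tilde x^TC_s(u)x .$$
Thus $f'(0)=\eta^2\operatorname{Re}\tilde x^T(dC_s(u^*)v)x$, as required.

*Step 3: the case $\iota=(s,r)$.* We use two coordinates that do not act back on $y$:
$$\omega_s^{-1}(\partial-s)h_1=\eta\,\tilde x^Ty,\qquad\omega_r^{-1}(\partial-r)h_2=\eta\,x^Ty .$$
On $H$ we take either of the observation forms $\frac14|\omega_s^{-1/2}h_1\pm\omega_r^{-1/2}\bar h_2|^2$. Both are dominated by the mass form. The two tracking functionals satisfy
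$$F_+(u)-F_-(u)=\tfrac12\eta^2\operatorname{Re}\tilde x^TC_{s,r}(u)x .$$
Differentiating and applying (2.6) to both models completes the proof. $\square$

**Theorem 2.7.** *Let $\mathfrak M\in\mathcal C(\gamma)$ and let $V$ be finite-dimensional. Let $\tilde\Delta$ be the bound returned for $\mathfrak M$ by any certified method whose explored space lies in $V$. Then*
$$\operatorname{err}(\mathfrak M,\mathfrak M_V)\le\Delta_V(\mu)\lesssim\ell^9(\tilde\Delta(\mu)+\varepsilon)\qquad\forall\mu\in\mathcal D .$$

*Proof.* Since $V_*\subset V$, we have $\|\Pi C\Pi\|\le\|\Pi_*C\Pi_*\|$ for every $C$. Proposition 2.6 and Lemma 2.2 give $\kappa_{\theta/4}(\mathfrak M;u^*)\lesssim\ell^2(\tilde\Delta(\mu)+\varepsilon)$. Now apply Proposition 2.5. $\square$

### 2.4. Computational Procedure

The surrogate is affine in the parameter. Its matrices are assembled offline from $\dim V$ queries, $O(N)$ applications of $M$, $D$ and $R_0(s)$, and linear algebra. Assembling $\mathfrak M|Y_N$ as well takes $N$ further queries.

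To evaluate $\Delta_V(\mu)$ we first solve the surrogate problem. For each of the $O(\ell^4)$ indices, $\|\Pi(dC_\iota(u_V)v)\Pi\|_2^2$ is a quadratic form in $v\in\mathbb R^{Km}$, computed from reduced trajectories. Its maximum on the unit ball is a largest eigenvalue. The evaluation therefore needs no queries, and its cost is independent of the truth dimension.

### 2.5. Greedy Algorithm

The algorithm below enriches $V$ by a leading singular pair of a correlation operator. The constant $c_1\lesssim1$ is fixed in the proof of Theorem 2.9.

**Algorithm 1. Correlation Greedy Sampling Procedure**

1. Set $V\leftarrow\{0\}$.
2. If $\Delta_V(\mu)\le c_1\ell^9\varepsilon$ for all $\mu\in\mathcal D$, stop. Otherwise choose any $\mu$ that violates this inequality.
3. Build the local model $\mathfrak M|Z_\mu$ and compute its optimal control $u_\mu$.
4. Among the operators $C=dC_\iota(u_\mu)v$ of the local model, with $\iota\in\mathcal S_{\theta/4}\cup\mathcal S_{\theta/4}^2$ and $\|v\|\le1$, choose one that maximizes $\|\Pi C\Pi\|_2$.
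5. Add to $V$ the real and imaginary parts of a leading pair of left and right singular vectors of $\Pi C\Pi$. Query the new vectors, update the surrogate, and return to step 2.

The algorithm never solves a time-dependent truth problem. The search in step 2 uses only the surrogate, and $\mathcal D$ may in particular be a finite training set. The analysis rests on the following lemma, in which $\Pi_k$ and $\Pi_*$ project onto $V_k^\perp$ and $V_*^\perp$.

**Lemma 2.8.** *Let $\dim V_*=n_*$, let $V_0\subset\dots\subset V_J$ be finite-dimensional, and let $C_0,\dots,C_{J-1}$ be finite-rank operators with*
$$\|\Pi_kC_k\Pi_k\|>2\|\Pi_*C_k\Pi_*\|+\varepsilon\|C_k\|.\tag{2.7}$$
*Suppose the complexification of $V_{k+1}$ contains a leading singular pair of $\Pi_kC_k\Pi_k$. Then $J\le16\,n_*\log(2/\varepsilon^2)$.*

*Proof.* In this proof $^\dagger$ denotes the Hermitian adjoint. If $n_*=0$, then (2.7) is impossible. Otherwise let the columns of $U$ be an orthonormal basis of $V_*$, and put $G_k=\varepsilon^2I+U^\dagger\Pi_kU$. Then $\varepsilon^{2n_*}\le\det G_k\le2^{n_*}$. It suffices to show that $\det G_{k+1}\le\frac{15}{16}\det G_k$.

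Let $x_1,x_2\perp V_k$ be the unit singular vectors, so that $x_2^\dagger C_kx_1=\varrho:=\|\Pi_kC_k\Pi_k\|$. Put
$$z_i=G_k^{-1}U^\dagger x_i,\qquad a_i^2=z_i^\dagger G_kz_i=\varepsilon^2\|z_i\|^2+\|\Pi_kUz_i\|^2 .$$
Since $\Pi_{k+1}\le\Pi_k-x_ix_i^\dagger$, the rank-one determinant formula gives $\det G_{k+1}\le(1-a_i^2)\det G_k$. We are done unless $a_1,a_2\le1/4$.

In that case let $w_i=x_i-\Pi_kUz_i$. These vectors are orthogonal to $V_k$ and satisfy
$$\|w_i-x_i\|\le a_i,\qquad\|w_i\|^2\le1-2a_i^2+a_i^2\le1,\qquad\|U^\dagger w_i\|=\varepsilon^2\|z_i\|\le\varepsilon a_i .$$
The first two estimates give $|w_2^\dagger C_kw_1|\ge\varrho(1-a_1-a_2)\ge\varrho/2$. The last two give $|w_2^\dagger C_kw_1|\le\|\Pi_*C_k\Pi_*\|+\frac\varepsilon2\|C_k\|$. Together these contradict (2.7). $\square$

**Theorem 2.9.** *Let $\mathfrak M\in\mathcal C(\gamma)$ and $0<\varepsilon\le1/2$. Suppose that some method certified in the sense of Definition 1.2, applied to $\mathfrak M$, uses $n$ queries and returns $\tilde\Delta\le\varepsilon$ on $\mathcal D$. Then, for any choices in step 2, Algorithm 1*

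1. *stops after $O(n\log(1/\varepsilon))$ enrichments;*
2. *uses $O(n\ell^5)$ queries;*
3. *returns a space $Y_N$ with $N\lesssim(1+Q_an)\ell^5$ such that, for all $\mu\in\mathcal D$,*
$$\max\{\operatorname{err}(\mathfrak M,\mathfrak M_V),\ \operatorname{err}(\mathfrak M,\mathfrak M|Y_N)\}\le\Delta_V(\mu)\le c_1\ell^9\varepsilon .$$

*The algorithm does not know $n$ or the competing method.*

*Proof.* By Proposition 2.6 there is a space $V_*$ of dimension at most $2n$ with
$$\|\Pi_*(dC_\iota(u^*)v)\Pi_*\|\lesssim\ell\varepsilon\qquad\text{for all }\mu,\ \iota\text{ and }\|v\|\le1.\tag{2.8}$$
Consider one enrichment, with parameter $\mu$ and selected operator $C$. By Lemmas 1.1 and 1.5, $\|u_\mu-u^*\|\lesssim\varepsilon$. The operators in step 4 therefore differ from the truth operators $dC_\iota(u^*)v$ by $O(\varepsilon)$ in the trace norm. Hence
$$2\|\Pi_*C\Pi_*\|+\varepsilon\|C\|\lesssim\ell\varepsilon .$$
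The choice of $C$ and Lemma 2.2 give $\kappa_{\theta/4}(\mathfrak M;u^*)\lesssim\ell(\|\Pi C\Pi\|+\varepsilon)$. By Proposition 2.5,
$$c_1\ell^9\varepsilon<\Delta_V(\mu)\lesssim\ell^8(\|\Pi C\Pi\|+\varepsilon).$$
The hidden constants do not involve $c_1$. We can thus fix $c_1$ so large that (2.7) holds at every enrichment, and Lemma 2.8 proves the first claim.

Each enrichment uses $O(\ell^4)$ queries and adds at most four vectors to $V$. The remaining claims follow from (1.4), the stopping rule and Proposition 2.5. $\square$

## 3. Consequences

If certified methods reach the error $O(n^{-r})$ with $n$ queries on a given problem, Theorem 2.9 shows that Algorithm 1 has the same rate up to logarithmic factors. We record two further consequences and an example.

### 3.1. The Kolmogorov barrier persists for the control

A method that outputs only the control and its multiplier need not represent any state. Nevertheless, its queries must nearly span the optimal states, after smoothing in time.

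**Corollary 3.1.** *Under the hypothesis of Theorem 2.9, let $z(\mu)=(\partial+1)^{-1}y(u^*(\mu))$. The space $V_*$ explored by the competing method has dimension at most $2n$, and*
$$\sup_{\mu\in\mathcal D}\ \sigma_1\tau\sum_{k=1}^K\operatorname{dist}(z^k(\mu),V_*)^2\lesssim\ell^3\varepsilon .$$

*Proof.* We have $dC_{-1,-1}(u^*)u^*=4[\Sigma z,z]$. Its compression by $\Pi_*$ is positive semidefinite, with trace at least $4\sigma_1\|\Pi_*z\|^2$. Proposition 2.6 and both parts of Lemma 2.2 bound this trace by $O(\ell^3\varepsilon)$. $\square$

### 3.2. Optimal sampling and impulse sampling

The two strategies of [12] approximate, respectively, the optimal trajectories and the responses to arbitrary inputs. Algorithm 1 exploits whichever combination of the two is best.

**Corollary 3.2.** *Let $\mathfrak M\in\mathcal C(\gamma)$. Suppose that some space $V_*$ of dimension $n$ satisfies, for all $\mu$,*
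$$\big(\|\Pi_*y(u^*)\|+\|\Pi_*p(u^*)\|\big)\max_{\|v\|\le1}\big(\|\Pi_*y(v)\|+\|\Pi_*(p(v)-p(0))\|\big)\le\varepsilon.\tag{3.1}$$
*Then the conclusions of Theorem 2.9 hold, for a sufficiently large constant $c_1\lesssim1$.*

*Proof.* Each bracket in $dC_\iota(u^*)v$ pairs a trajectory from the first factor with one from the second. By (1.3) and (2.1), condition (2.8) holds. The proof of Theorem 2.9 used nothing else about $V_*$. $\square$

### 3.3. An example

Products of norms such as (3.1) are familiar from primal-dual output bounds [10]. They cannot replace the correlation operators in Theorem 2.7.

Take $Y_0=\mathbb R$, $M=D=A=B=1$, $\lambda=\sigma_1=1$, $\sigma_2=0$, no constraints, and $\tau=1/K$ with $K$ even. Let $\pi^k=(-1)^k\tau$, $y_d=L^T\pi$ and $u_d=-\pi$. This model is $3$-bounded, and $u^*=0$, $y(u^*)=0$, $p(u^*)=\pi$. For $V_*=\{0\}$, the product in (3.1) is bounded below by a multiple of $\tau$.

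In contrast, $dC_{s,r}(0)=0$. With $h=\varphi_sy(v)$, pairing consecutive time steps gives
$$|dC_s(0)v|=\tau^2\Big|\sum_k(-1)^kh^k\Big|\le\tau^2\|\partial h\|\lesssim\tau^2,$$
since $\partial h=\varphi_s(v-y(v))$. For $\varepsilon=\tau^2$ and $V=\{0\}$, Proposition 2.5 yields $\Delta_V\lesssim\ell^7\tau^2$. The product therefore exceeds a rigorous bound by a factor of order at least $\tau^{-1}\ell^{-7}$.

## 4. CONCLUSIONS

For coercive, time-invariant linear-quadratic parabolic problems, the black-box cost of certifying the control and its multiplier is governed by the correlation operators. They give a computable error bound, every certified method must resolve them, and a greedy algorithm resolves them nearly as fast as possible. Up to logarithmic factors and the passage from $\gamma$ to $\gamma_*$, no deterministic certified surrogate needs fewer queries than a reduced basis method.

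The result concerns the number of queries, and does not bound the cost of searching $\mathcal D$. We have not optimized the constants or the powers of $\ell$, and we report no numerical experiments. We make no claim about competitors that exploit symmetry or sparsity, that give only probabilistic guarantees, or that certify a constrained control without its multiplier.

## APPENDIX A. PROOFS

### A.1. Proof of Lemma 1.3

Let $s\in S_{2\theta}$ and let $w$ be a complex vector. Put $\nu=\|M^{1/2}w\|^2\le\|w\|^2$ and $\zeta=((sM+A)w,\bar w)$. The imaginary part gives $|\operatorname{Im}s|\,\nu\le|\zeta|+\gamma_1\|w\|^2$. The real part then gives
$$|\zeta|\ge\gamma_1^{-1}\|w\|^2-2\theta(1+|\operatorname{Im}s|)\nu\ge\big(\gamma_1^{-1}-2\theta(1+\gamma_1)\big)\|w\|^2-2\theta|\zeta| .$$
Since $2\theta(1+\gamma_1)\le1/(2\gamma_1)$, we obtain $\|w\|^2\lesssim|\zeta|$. It follows that $|s|\nu\le|\zeta|+\gamma_1\|w\|^2\lesssim|\zeta|$, and thus
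$$\|w\|^2+\omega_s\|M^{1/2}w\|^2\lesssim|((sM+A)w,\bar w)| .$$
The Lax–Milgram lemma gives invertibility, and hence holomorphy of $R$. The bounds follow by taking $w=R(s)f$ and using $D\le M$. $\square$

### A.2. Proof of Lemma 1.4

Assume $\|G\|\le1$ on $S_{2\vartheta}$. The operator $G(\partial)$ is a finite section of the block Toeplitz operator with symbol $G((1-\zeta)/\tau)$, $|\zeta|=1$. Hence $\|G(\partial)\|\le1$.

Let $\Lambda=1/(\tau\delta)$ and $G_\Lambda(s)=\Lambda(\Lambda+s)^{-1}G(s)$. On $S_{2\vartheta}$ we have $\|G_\Lambda(s)\|\lesssim\min(1,\Lambda/|s|)$. By (1.1),
$$\|G(\partial)-G_\Lambda(\partial)\|\le\|\partial(\Lambda+\partial)^{-1}\|\le2\delta .$$
With $\Gamma_\vartheta$ oriented upwards, Cauchy's formula gives
$$G_\Lambda(\partial)=\frac1{2\pi i}\int_{\Gamma_\vartheta}G_\Lambda(s)(\partial-s)^{-1}\,ds .$$
By (1.1), $\|(\partial-s)^{-1}\|\le1/|\operatorname{Re}s|$ for $\operatorname{Re}s<0$. The part of the contour with $|\operatorname{Im}s|>\Lambda/\delta$ therefore contributes $O(\delta)$.

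We cover the rest by $O(\ell)$ straight segments on which $2^j-1\le|\operatorname{Im}s|\le2^{j+1}-1$. Such a segment has length $O(2^j)$. The integrand is holomorphic and $O(2^{-j})$ within distance $c2^j$ of it, where $c>0$ depends only on $\vartheta$. For a function holomorphic and bounded on a fixed Bernstein ellipse, the error of Gauss–Legendre quadrature decays geometrically in the number of nodes [18, Theorem 19.3]. This extends to operator-valued functions by testing with unit vectors. Hence $O(\ell)$ nodes per segment give the error $O(\delta^2)$ on each segment, and $O(\delta)$ in total.

Let $\mathcal S_\vartheta$ consist of all these nodes. If $w_s$ is the quadrature weight at $s$, the coefficient is
$$c_s=\frac{w_s\Lambda}{2\pi i\,(\Lambda+s)\,\omega_s}.$$
On each segment the numbers $|w_s|$ sum to its length, so the $|c_s|$ sum to $O(1)$. $\square$
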